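\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{{\rm E}}
\newcommand{\step}[1]{\medskip\noindent\textit{Step #1}:}

\begin{document}

\title{\textbf{The residual power of the maximal\\ Cram\'er-von Mises test for a change point}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Erlemann, Lockhart and Yao conjectured that the largest two-sample Cram\'er-von Mises statistic over all splits of a sequence gives a test whose power tends to its level under contiguous alternatives. We prove this and find the exact asymptotic size of power minus level. It is governed by the first Fourier component $\theta_1$ of the standardized change. The excess is an explicit multiple of $1/\log n$ when $\theta_1=0$, and is larger by a factor of roughly $\exp(|\theta_1|\sqrt{2\log\log n})$ otherwise. We also find the law of the maximizing split on the rare event that it avoids the ends of the sequence. When $\theta_1\ne0$ it is conditionally consistent, with a Laplace limit, although the alternative is contiguous. An average of the same statistics on a logarithmic scale has excess power of order $(\log n)^{-1/2}$, the best order attainable uniformly in the location of the change.
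\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent. Suppose the first $c_0$ have continuous distribution function $F$ and the other $d_0=n-c_0$ have continuous distribution function $G$. None of $F$, $G$, $c_0$ is known, and the null hypothesis is $F=G$. For a split $c$ put $d=n-c$, and write $F_c$, $G_d$ and $H_n$ for the empirical distribution functions of the first $c$, the last $d$ and all $n$ observations. \citet{ELY} studied
$$
W_n(c)=\frac{cd}{n}\int (F_c-G_d)^2\,dH_n
$$
through its average $\overline W_n$ over $1\le c<n$, its maximum $W_{\max}$, and a maximizer $\hat c$. They showed that $\overline W_n$ has limiting power above its level against contiguous alternatives, while $\hat c/n$ escapes to 0 or 1. They conjectured that the power of $W_{\max}$ tends to its level.

Their simulations show that this limit cannot be the whole story. At $n=500$ and level 5\% they report a change in Gamma shape and a change in normal scale against which $\overline W_n$ has similar powers, 15.9\% and 13.6\%. The powers of $W_{\max}$ are 11.8\% and 6.9\%, and the first of these has hardly moved since $n=10$. We therefore ask how much power $W_{\max}$ retains, and which feature of the change decides the amount. Our answers are these.

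\begin{itemize}
\item Power minus level is asymptotic to an explicit integral divided by $\log n$. The integral is bounded if the change is orthogonal to the first Cram\'er-von Mises component, as a change in normal scale is. Otherwise it grows faster than every power of $\log\log n$.
\item The same function gives the distribution of $\hat c$ away from the ends. In the second case $\hat c/n$ is consistent given that it is not near an end.
\item The loss is not the necessary price of treating all locations alike. A suitable average does so too, and its excess power is greater by a factor $(\log n)^{1/2-o(1)}$.
\end{itemize}

Extreme value limits for standardized maxima go back to \citet{DE}; see \citet{YD} and \citet{CH} for change point statistics, and \citet{L91} for the loss of contiguous power in goodness-of-fit. Such limits cannot resolve a difference of order $1/\log n$. \citet{DVW} find the local power of maxima weighted by $\{cd/n^2\}^{-\gamma}$ with $\gamma<1/2$, whereas $W_{\max}$ corresponds to $\gamma=1/2$. For a change in a normal mean, \citet{JJS} give power approximations and \citet{VFLR} locate the boundary above which detection is possible. We know of no earlier result giving the exact order of the excess power, or the interior law of the maximizer, under contiguous alternatives for a statistic of Darling--Erd\H{o}s type.

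Section~\ref{sec:null} gives the first order theory and settles the conjecture. Section~\ref{sec:power} contains the main theorem, Section~\ref{sec:chat} treats $\hat c$, and Section~\ref{sec:average} treats the new average. Section~\ref{sec:disc} is a short discussion. All proofs are in the Appendix.

\section{Limit theory at and near the null}\label{sec:null}

All of $F$, $G$ and $c_0$ may depend on $n$. Put
$$
T=\log n,\qquad \ell=\log\log n,\qquad r=\sqrt{2\ell},\qquad \nu=\frac{c_0d_0}{n},\qquad H=\frac{c_0F+d_0G}{n}.
$$
The components of the change, in the sense of \citet{DK}, are
$$
\theta_k=\sqrt{2\nu}\int\cos(\pi kH)\,d(F-G)=\pi k\sqrt{2\nu}\int (F-G)\sin(\pi kH)\,dH .
$$
Its size $\Delta\ge0$ is defined by
$$
\Delta^2=\pi^2\nu\int(F-G)^2\,dH=\sum_{k\ge1}\frac{\theta_k^2}{k^2}.
$$
We use two conditions.
\begin{description}
\item[B1] There is a constant $K$ with $\Delta\le K$ for all $n$.
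\item[B2] For all large $n$ we have $\log\nu\ge(\log\log n)^3$.
\end{description}
Condition B2 holds if $\min(c_0,d_0)$ exceeds some positive power of $n$. Condition B1 holds for every sequence of alternatives contiguous to a sequence of iid laws. Indeed, if $\Delta\to\infty$ along a subsequence, then $\sqrt\nu|F(y)-G(y)|\to\infty$ there for some $y=y_n$. The statistic $\sqrt\nu\{F_{c_0}(y)-G_{d_0}(y)\}$ always has variance at most $1/4$, so it separates the two sequences.

\begin{theorem}\label{thm:gumbel}
Under the null hypothesis, and under any sequence of alternatives satisfying B1, we have for every real $z$
$$
P\left\{\pi^2W_{\max}\le 2\ell+\log\ell+\log(8/\pi)+2z\right\}\to\exp(-e^{-z}).
$$
\end{theorem}

The limit is the same in both cases, so power minus level tends to 0. This is Conjecture 1 of \citet{ELY}, with no restriction on $c_0$. They anticipated a limit of this form, and we use it mainly to locate the critical point.

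The process behind the theorem is simplest in the time scale
$$
t_c=\frac12\log\frac{c\,d_0}{d\,c_0},
$$
which puts the true change at 0 and spreads the splits over an interval of length about $T$. Let $e_k(y)=\sqrt2\sin(\pi ky)$. Let $Y_1,Y_2,\ldots$ be independent centred Gaussian processes with covariance $e^{-|t-t'|}$. Define, with values in $L_2[0,1]$,
\begin{equation}\label{eq:Z}
Y(t)=\sum_{k\ge1}\frac{Y_k(t)}{k}e_k,\qquad \mu=\sum_{k\ge1}\frac{\theta_k}{k}e_k,\qquad Z(t)=Y(t)+e^{-|t|}\mu .
\end{equation}
Then $\|\mu\|=\Delta$, and $\pi^2W_n(c)$ behaves like $\|Z(t_c)\|^2$ except very near the ends.

\section{Excess power: contiguous alternatives}\label{sec:power}

Consider the test which rejects when $W_{\max}>w_n$. Let $\alpha_n$ be its exact level, which is distribution free, and let $\beta_n$ be its power. Define
$$
Q=\sum_{k\ge2}\frac{\theta_k^2}{k^2-1},\qquad
g(t)=\cosh\left(r\theta_1e^{-|t|}\right)\exp\left\{\tfrac12(Q-\theta_1^2)e^{-2|t|}\right\}
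$$
and
$$
J=\int_{-\infty}^\infty\{g(t)-1\}\,dt .
$$

\begin{theorem}\label{thm:power}
Assume B1 and B2, and suppose $\alpha_n\to\alpha\in(0,1)$. Put $a=-\log(1-\alpha)$. Then
\begin{equation}\label{eq:main}
\beta_n-\alpha_n=\frac{a(1-\alpha)}{\log n}\,\{J+o(1+J)\},
\end{equation}
and $\Delta^2/2\le J\le(\log n)^{o(1)}$ for large $n$. In particular:
\begin{enumerate}
\item If $\liminf|\theta_1|>0$ then
$$
\beta_n-\alpha_n\sim a(1-\alpha)\,e^{(Q-\theta_1^2)/2}\,
\frac{\exp\left(|\theta_1|\sqrt{2\log\log n}\right)}{|\theta_1|\sqrt{2\log\log n}\ \log n}.
$$
\item If $r\theta_1\to0$ and $\liminf\Delta>0$ then
$$
\beta_n-\alpha_n\sim\frac{a(1-\alpha)}{\log n}\sum_{j=1}^\infty\frac{(Q/2)^j}{j\cdot j!}.
$$
\end{enumerate}
\end{theorem}

Since the sequence of alternatives is arbitrary, (\ref{eq:main}) is uniform over B1 and B2. No densities are assumed.

The formula can be read as follows. Under the null, clusters of exceedances of the critical point arrive at rate $a/T$ on the $t$ scale. The change multiplies this rate by $g(t)$. An extra cluster alters the decision only if there is no other, which has probability $1-\alpha$. The exceedances are produced by the first coordinate $Y_1$, and that is why only $\theta_1$ is multiplied by the large number $r$.

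\subsection{Numerical comparison}

\citet{ELY} simulate a Gamma shape, or a normal standard deviation, changing from $1+b/\sqrt n$ to 1 at $c_0=un$. The Gamma laws are stochastically ordered and $\theta_1$ has a nonzero limit, so part 1 applies. For the normal laws $\theta_1=0$ by symmetry, so part 2 applies. The two families thus have different rates.

In the normal case quadrature gives the limit $Q\approx0.40\,u(1-u)b^2$. Table~\ref{tab} compares part 2 with their Table 3. The formula is a little low but has the right size. We prove no error bound that would guarantee accuracy at this sample size.

\begin{table}[h]\centering
\begin{tabular}{l|ccc|ccc}
 &\multicolumn{3}{c|}{$u=0.5$}&\multicolumn{3}{c}{$u=0.3$}\\
 &$b=2$&$b=3$&$b=5$&$b=2$&$b=3$&$b=5$\\ \hline
Theorem~\ref{thm:power}&5.2&5.4&6.4&5.1&5.3&6.1\\
Simulated&5.25&5.55&6.88&5.42&5.95&7.19
\end{tabular}
\caption{Power (percent) of $W_{\max}$ against a change in normal scale, with $n=500$ and $\alpha=0.05$. The simulated values are those of \citet{ELY} and have standard errors near 0.25.}\label{tab}
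\end{table}

\section{Large sample behaviour of $\hat c$}\label{sec:chat}

Proposition 1 of \citet{ELY} says that the chance of finding $\hat c/n$ in the interior tends to 0. The next result gives that chance and shows how it is distributed. Ties may be broken in any way.

\begin{theorem}\label{thm:chat}
Assume B1 and B2 and fix $b>0$. Uniformly over intervals $I\subset[-b,b]$,
$$
P(t_{\hat c}\in I)=\frac1{\log n}\left\{\int_I g(t)\,dt+o(1+J)\right\}.
$$
\end{theorem}

Under the null $g\equiv1$, so for fixed $0<s_1<s_2<1$
$$
P(s_1\le \hat c/n\le s_2)\sim\frac1{2\log n}\int_{s_1}^{s_2}\frac{ds}{s(1-s)} .
$$
This describes the U-shaped histograms in that paper and their slowly sinking floor. Under alternatives there are again two regimes.

\begin{corollary}\label{cor}
Assume B1 and $c_0/n\to u\in(s_1,s_2)$. Condition on $s_1\le\hat c/n\le s_2$.
\begin{enumerate}
\item If $\liminf|\theta_1|>0$ then
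$$
\frac{|\theta_1|\sqrt{2\log\log n}}{2u(1-u)}\cdot\frac{\hat c-c_0}{n}
$$
converges in law to the density $e^{-|z|}/2$.
\item If $r\theta_1\to0$ and $Q\to Q_\infty$ then $\hat c/n$ converges in law to the density on $[s_1,s_2]$ proportional to
$$
\frac1{s(1-s)}\exp\left\{\frac{Q_\infty\,(s\wedge u-su)^2}{2s(1-s)u(1-u)}\right\}.
$$
\end{enumerate}
\end{corollary}

A contiguous change cannot be located consistently. Part 1 does not contradict this, because the conditioning event has probability $(\log n)^{-1+o(1)}$. The event is observable, however, and when it occurs $\hat c/n$ is close to the truth.

\section{Averaging on the logarithmic scale}\label{sec:average}

One may defend $W_{\max}$ on the ground that its power in (\ref{eq:main}) depends on $c_0$ only through the $\theta_k$. An average shares this property if it is uniform in $t_c$ rather than in $c$. Put $N=\lceil\exp(\ell^2)\rceil$ and
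$$
\widetilde W_n=\sum_{c=N}^{n-N}\frac{n}{2cd}\,W_n(c).
$$
Write $\varphi$ for the standard normal density and $z_\alpha$ for its upper $\alpha$ point.

\begin{theorem}\label{thm:average}
\begin{enumerate}
\item Assume B1, B2 and $\liminf\Delta>0$. If a test rejecting for large $\widetilde W_n$ has level $\tilde\alpha_n\to\alpha\in(0,1)$ and power $\tilde\beta_n$, then
$$
\tilde\beta_n-\tilde\alpha_n\sim\frac{\sqrt{45}\,\varphi(z_\alpha)\Delta^2}{\pi^2\sqrt{\log n}} .
$$
\item For each $\delta>0$ there is a $C$ such that, for large $n$, every test has power at most its level plus $C/\sqrt{\log n}$ against some alternative with $\delta/2\le\Delta\le\delta$ and $\log\nu\ge\ell^3$.
\end{enumerate}
\end{theorem}

Thus the excess power of $\widetilde W_n$ has the best possible uniform order, and it exceeds that of $W_{\max}$ by a factor $(\log n)^{1/2-o(1)}$ along every sequence in part 1.

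\section{Discussion}\label{sec:disc}

\citet{ELY} argue for averaging rather than maximizing over splits. Theorems~\ref{thm:power} and~\ref{thm:average} extend their comparison to changes of bounded standardized size at nearly every location. They also show that maximizing alters the character of the Cram\'er-von Mises test. The excess power of $\widetilde W_n$ depends on the components only through $\sum\theta_k^2/k^2$. For $W_{\max}$ any fixed nonzero $\theta_1$ is eventually worth more than any bounded amount of all the other components.

We have not found the rate when B2 fails. Nor do the comparisons cover changes with $\Delta\to\infty$, for which a maximum may well be the better choice.

\section*{Appendix}

Replacing $X_i$ by $H(X_i)$ changes neither the ranks nor the $\theta_k$. So we take $H$ uniform on $[0,1]$, and then $\mu=\pi\sqrt\nu(F-G)$. Condition B1 is assumed throughout. Positive constants $C$ and $\kappa$ may depend on $K$ and may change from line to line.

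A quantity is \emph{negligible} if it is $O(T^{-p})$ for every $p$. Two random variables are \emph{close} if they differ by a negligible amount outside an event of negligible probability. Put
$$
R=\ell^{1/8},\quad L=\ell^2,\quad \mathcal T=[t_N,t_{n-N}],\quad \mathcal T_0=\mathcal T\setminus[-L,L],\quad M_\mu(A)=\sup_{t\in A}\|Z(t)\|,
$$
and let $M_0(A)$ be the same supremum for $Y$. The length of $\mathcal T$ is asymptotic to $T$. Both $e^{R-L}$ and $N^{-\kappa}$ are negligible. Under B2 so is $N^C\nu^{-\kappa}$, and $\mathcal T\supset[-2L,2L]$. We note that
\begin{equation}\label{eq:tc}
e^{-2|t_c|}\le \frac{cd}{n\nu}\le e^{2|t_c|}.
\end{equation}

We use the following standard facts.
\begin{description}
\item[F1] If $S$ is the supremum of a bounded separable centred Gaussian process with variances at most $v$, then $P(S>\E S+z)\le e^{-z^2/(2v)}$ \citep{B75}. Gaussian measures are log-concave \citep{B74}.
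\item[F2] For partial sums $S_j$ of independent centred Hilbert space variables of norm at most $b$, $P(\max_{j\le k}\|S_j\|>z)\le2e^{-z^2/(2kb^2)}$ \citep{P94}.
\item[F3] For real martingale differences and $p\ge2$, $\|\sum D_i\|_p^2\le C_p\sum\|D_i\|_p^2$. This follows from \citet{Bu} and Minkowski's inequality.
\item[F4] Iid uniform variables $U_i$ can be coupled with a Kiefer process $\mathbb K$ so that, for all $k\ge2$ and $z>0$, the supremum of $|\sum_{i\le j}\{1(U_i\le y)-y\}-\mathbb K(j,y)|$ over $j\le k$ and $y$ exceeds $(C\log k+z)\log k$ with probability at most $Ce^{-\kappa z}$ \citep{KMT}.
\item[F5] The Ornstein--Uhlenbeck process $Y$ is continuous and strong Markov. Events determined by $Y$ before time $s$ and after time $s+h$ have covariance at most $e^{-h}$ in absolute value, as one sees by expanding in Hermite polynomials.
\end{description}

\subsection*{The Gaussian process}

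Let $g_x$ and $J_x$ be $g$ and $J$ with $x$ in place of $r$. For large $x$ we have $\log\cosh(xm)\ge m^2$ when $|m|\le K$. Also $|(\log g_x)'|\le Cx$ and $\sup g_x\le Cg_x(0)$. Hence
\begin{equation}\label{eq:g}
\log g_x(t)\ge\tfrac12\Delta^2e^{-2|t|},\qquad \sup g_x\le Cx\int_{-1}^1g_x\le Cx(1+J_x).
\end{equation}
Since $\log g(t)\le Cre^{-|t|}$, it follows that $\Delta^2/2\le J\le T^{o(1)}$. If $x-r\to0$ then $g_x/g=1+O(|x-r|e^{-|t|})$, so
\begin{equation}\label{eq:gx}
\int_{-\infty}^\infty|g_x-g|=o(1+J).
\end{equation}
Put $\lambda(x)=2\sqrt2\,x\varphi(x)$. Write $z'$ for the part of $z\in L_2[0,1]$ orthogonal to $e_1$.

Step 1 is a uniform version of the tail formulas of \citet{Zo} and \citet{Be}. Step 2 uses the sojourn time idea of \citet{Ber}; see \citet{Pit} and \citet{IM} for related tail estimates. We give proofs because we must subtract two such estimates and so need their error terms.

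\step{1} Uniformly in $t$, as $x\to\infty$,
$$
p(t)\equiv P(\|Z(t)\|>x)=x^{-2}\lambda(x)g_x(t)\{1+O(x^{-1/2})\}.
$$
Put $m=\theta_1e^{-|t|}$ and $V=\|Z(t)'\|^2$. Since $\prod_{k\ge2}(1-k^{-2})=1/2$, we have
$$
\E e^{V/2}=\sqrt2\exp(Qe^{-2|t|}/2),\qquad \E e^V\le C.
$$
Condition on $V$. If $V\le\sqrt x$ then $\sqrt{x^2-V}=x+O(x^{-1/2})$. By Mills' ratio the conditional probability that $(Y_1(t)+m)^2>x^2-V$ is then
$$
2x^{-1}\varphi(x)\cosh(xm)\,e^{(V-m^2)/2}\{1+O(x^{-1/2})\}.
$$
For all $V$ it is at most $2\exp(-x^2/2+V/2+x|m|)$, by Chernoff's bound. The claim follows because $\E(e^{V/2};V>\sqrt x)\le Ce^{-\sqrt x/2}$.

\step{2} Uniformly over intervals $I=[s_0,s_1]$ of length $|I|\le x^{10}$,
$$
P\{M_\mu(I)>x\}=\lambda(x)\left\{\int_Ig_x+O\left(\frac{1+|I|+J_x}{\sqrt x}\right)\right\}.
$$
Put $h=x^{-3/2}$ and $q(s)=P(\|Z(t+s)\|>x\mid Z(t)=z)$. Given $Z(t)=z$, the variable $Z(t+s)$ has the law of $e^{-s}z+w+\sigma\xi$. Here $\sigma^2=1-e^{-2s}$, $\xi$ is a copy of $Y(0)$, and $w=(e^{-|t+s|}-e^{-s-|t|})\mu$ has norm at most $K\sigma^2$.

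Suppose $\|z\|\le x+x^{-3/4}$ and $s\ge h$. An exceedance requires
$$
\sigma\|\xi\|\ge x\sigma^2/2-x^{-3/4}-K\sigma^2\ge x\sigma^2/4,
$$
so by F1
\begin{equation}\label{eq:late}
q(s)\le Ce^{-\kappa\sqrt x}.
\end{equation}
Next suppose $\|z\|=x$ and $s\le h$. The variable $\omega=\langle z/x,\xi\rangle$ is centred normal with variance $v\in[1-\|z'\|^2/x^2,\,1]$, and
$$
0\le\|e^{-s}z+\sigma\xi\|-e^{-s}x-\sigma\omega\le\frac{\sigma^2\|\xi\|^2}{2e^{-s}x}.
$$
Outside the event $\|\xi\|^2>x$, of probability at most $Ce^{-\kappa x}$, we therefore have $\|Z(t+s)\|-x=\sigma\omega-xs+O(s)$. So, up to $Ce^{-\kappa x}$, $q(s)$ lies between the two numbers $P\{\omega>(1\pm C/x)x\sqrt{s/2}\}$. Since $\int_0^\infty P(\omega>x\sqrt{s/2})\,ds=v/x^2$,
\begin{equation}\label{eq:early}
\int_0^hq(s)\,ds=x^{-2}\{v+O(1/x)\}.
\end{equation}

Let $\tau$ be the first $t\ge s_0$ with $\|Z(t)\|=x$. The expected time in $I$ during which $\|Z\|>x$ is $\int_Ip$. Paths with $\|Z(s_0)\|>x$ contribute at most $2hp(s_0)$ to it. This follows from (\ref{eq:late}) and the bound $P(\|Z(s_0)\|>x+x^{-3/4})\le C\exp(-x^{1/4})p(s_0)$ given by Step 1. Other paths contribute only after $\tau$. The strong Markov property, with (\ref{eq:late}) and (\ref{eq:early}), gives
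\begin{align*}
\int_{s_0}^{s_1}p&\le P(\tau\le s_1)\,x^{-2}(1+C/x)+2hp(s_0),\\
\int_{s_0}^{s_1+h}p&\ge P\left(\tau\le s_1,\ \|Z(\tau)'\|^2\le x^{3/2}\right)x^{-2}(1-Cx^{-1/2}).
\end{align*}
To remove the restriction in the second line, use the norm $\|z\|_*^2=\|z\|^2+\|z'\|^2$. In this norm the largest eigenvalue of the covariance of $Y(t)$ is still 1. By F1 on unit intervals,
$$
P\left(\sup_I\|Z\|_*^2>x^2+x^{3/2}\right)\le Cx^{10}\exp\left\{-\tfrac12\left(\sqrt{x^2+x^{3/2}}-C\right)^2\right\}\le\lambda(x)e^{-x}.
$$
Finally $0\le P\{M_\mu(I)\ge x\}-P(\tau\le s_1)\le p(s_0)$. Step 1 and (\ref{eq:g}) now give the claim with $\ge x$ in place of $>x$. The two versions are equivalent because the estimate is continuous in $x$.

\step{3} If $x-r\to0$ then, uniformly over intervals $I\subset[-R,R]$,
\begin{align}
P\{M_\mu(I)>x\}&=\lambda(x)\left\{\int_Ig+o(1+J)\right\},\label{eq:single}\\
P\{M_\mu(I)>x,\ M_\mu([-L,L]\setminus I)>x\}&=\lambda(x)\,o(1+J).\label{eq:double}
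\end{align}
The first line is Step 2 and (\ref{eq:gx}), since $R=o(\sqrt x)$. It holds equally in $[-R-1,R+1]$. Let $I'$ be either component of $[-R-1,R+1]\setminus I$. Applying the first line to $I$, $I'$ and $I\cup I'$ and using inclusion and exclusion bounds the chance of exceedances in both $I$ and $I'$ as required.

Any other pair of exceedances gives $\|Y(s)\|+\|Y(t)\|>2x-2K$ for some $s,t\in[-L,L]$ with $|s-t|\ge1$. The left side is a supremum of Gaussian variables with variances at most $2+2/e$. By F1 on $O(L^2)$ unit squares this has probability $O(e^{-0.7x^2})=o(\lambda(x))$.

\step{4} Let $x(y)>1$ solve $T\lambda(x)=y$, and fix $y_0>0$. Let $A$ be a union of at most two intervals with total length asymptotic to $T$. Uniformly for $y_0\le y\le2\ell^2$ we have $x(y)-r\to0$ and
$$
P\{M_0(A)\le x(y)\}\le e^{-y/2}+\text{negligible}.
$$
For fixed $y$ this probability tends to $e^{-y}$.

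The assertion about $x(y)$ follows from $x^2=2\ell+\log(4x^2/\pi)-2\log y$. Place in $A$ a number asymptotic to $T/L^2$ of blocks of length $L^2$, separated by at least $L$, so that the rest of $A$ is covered by $O(T/L^2)$ intervals of length $L$. By Step 2 with $\mu=0$, each block has exceedance probability $\{1+o(1)\}yL^2/T$, and the rest has exceedance probability $O(y/L)$. By F5 the blocks may be treated as independent with total error at most $Te^{-L}$. Both claims follow.

\step{5} For a bounded set $A$ and $0<\epsilon\le1/x$,
$$
P\{x-\epsilon<M_\mu(A)\le x+\epsilon\}\le-2\epsilon x\log P\{M_\mu(A)\le x-2/x\}.
$$
By log-concavity $\psi(x)=-\log P\{M_\mu(A)\le x\}$ is convex. It is also nonincreasing and nonnegative. So the left side is at most
$$
\psi(x-\epsilon)-\psi(x+\epsilon)\le2\epsilon x\{\psi(x-2/x)-\psi(x-1/x)\}\le 2\epsilon x\psi(x-2/x).
$$

\subsection*{From the data to the Gaussian process}

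Let $P_i$ be the distribution function of $X_i$, and take $X_i=P_i^{-1}(U_i)$ with the $U_i$ iid uniform. Put
$$
\eta_i(y)=\pi\{1(X_i\le y)-P_i(y)\},\qquad \eta_i^0(y)=\pi\{1(U_i\le y)-y\},\qquad S_c=\sum_{i\le c}\eta_i^0.
$$
Let $a_{ci}=\sqrt{d/(cn)}$ for $i\le c$ and $a_{ci}=-\sqrt{c/(dn)}$ for $i>c$, so that $\sum_ia_{ci}^2=1$. Then
$$
\Gamma_c\equiv\pi\sqrt{cd/n}\,(F_c-G_d)=e^{-|t_c|}\mu+\sum_ia_{ci}\eta_i,\qquad \pi^2W_n(c)=\int\Gamma_c^2\,dH_n .
$$
Write $\Gamma_c^0=\sum_ia_{ci}\eta_i^0$.

\step{6} Outside an event of negligible probability,
$$
\max_c\left|\pi\sqrt{W_n(c)}-\|\Gamma_c\|\right|\le n^{-1/14}.
$$
Suppose $c_0\le n/2$; the other case is symmetric. Monotonicity of $F$ gives $\|F-H\|_\infty^3\le3\|F-H\|^2$, and $F-H=(d_0/n)(F-G)$. Hence $\|\mu\|_\infty\le C\nu^{1/6}\le Cn^{1/6}$.

Fix $c$, and put $m=e^{-|t_c|}\mu$ and $a_i=a_{ci}$. Since $\pi n(H_n-H)=\sum_j\eta_j$,
$$
\pi n\{\pi^2W_n(c)-\|\Gamma_c\|^2\}=\sum_j\int m^2\,d\eta_j+2\sum_{i,j}a_i\int m\eta_i\,d\eta_j+\sum_{i,j,k}a_ia_k\int\eta_i\eta_k\,d\eta_j .
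$$
Each integral is bounded by $Cn^{1/3}$. A term with distinct indices has conditional mean zero given all but any one of its variables. Order such terms by their largest index and apply F3, then repeat inside each martingale difference. This bounds the $L_p$ norm of their sum by $C_pn^{1/2+1/3}$.

For terms with a repeated index, fix that index and condition on its variable. Apply F3 to the remaining sum, if there is one. Then add over the repeated index, using $\sum|a_i|\le\sqrt n$ or $\sum a_i^2=1$. The same bound results. Thus $\pi^2W_n(c)-\|\Gamma_c\|^2$ has $L_p$ norm at most $C_pn^{-1/6}$. Markov's inequality with $p=84$ shows that it exceeds $n^{-1/7}$ in absolute value for some $c$ with probability $O(1/n)$.

\step{7} Under B2, outside an event of negligible probability,
$$
\max_c\|\Gamma_c-\Gamma_c^0-e^{-|t_c|}\mu\|\le\nu^{-1/8}.
$$
The variables $\zeta_i=\eta_i-\eta_i^0$ are independent and centred, with
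$$
\E\|\zeta_i\|^2\le\pi^2\int_0^1|P_i(y)-y|\,dy\le C\nu^{-1/2}.
$$
The norm to be bounded is at most $c^{-1/2}\|\sum_{i\le c}\zeta_i\|+d^{-1/2}\|\sum_{i>c}\zeta_i\|$. Doob's inequality on dyadic blocks bounds the second moment of its maximum by $CT\max_i\E\|\zeta_i\|^2$. The exceptional probability is thus at most $CT\nu^{-1/4}$.

\step{8} The process $Y$ can be constructed, without reference to $F$ and $G$, so that
$$
\sup\left\{\|\Gamma_c^0-Y(t)\|:\ N\le c\le n-N,\ |t-t_c|\le1/N\right\}
$$
is close to 0. Under B2 it follows that $\pi\sqrt{W_n(c)}$ is close to $\|Z(t)\|$, uniformly over the same pairs $(c,t)$.

Apply F4 to the first half of the $U_i$ and, independently, to the second half in reverse order. Join the increments to form one Kiefer process $\mathbb K$ on $[0,n]$. Take $z=\log^2k$ for dyadic $k\ge N$. Outside an event of negligible probability, for all $N\le c\le n-N$,
$$
\|S_c-\pi\mathbb K(c)\|\le C\log^3c,\qquad \|S_n-S_c-\pi\mathbb K(n)+\pi\mathbb K(c)\|\le C\log^3d .
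$$
For real $c\in(0,n)$ define $Y(t_c)=\pi\{\mathbb K(c)-(c/n)\mathbb K(n)\}/\sqrt{cd/n}$. This process has the covariance specified by (\ref{eq:Z}), and $\|\Gamma_c^0-Y(t_c)\|\le CN^{-1/3}$ on the event above.

By Kolmogorov's criterion the H\"older constant of order $1/3$ of $Y$ on a unit interval has finite mean. So the oscillation of $Y$ over distances $1/N$, in a unit neighbourhood of $\mathcal T$, exceeds $N^{-1/4}$ with probability $O(TN^{-1/12})$. This proves the first claim, and Steps 6 and 7 give the second. Note that consecutive $t_c$ in $\mathcal T$ are at most $1/N$ apart.

\step{9} Assume B2. Let $M_e^*$ be the maximum of $\pi\sqrt{W_n(c)}$ over $\min(c,d)<N$, and put
$$
M_e=\max_{c<N}c^{-1/2}\max(\|S_c\|,\|S_n-S_{n-c}\|).
$$
Let $x-r\to0$. Then the events $\{M_e^*>x\}$ and $\{M_e>x\}$ differ by an event of negligible probability, and $P(M_e>r/2)\le T^{-\kappa}$. Uniformly over intervals $I\subset[-R,R]$ of length at least $2/N$,
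\begin{equation}\label{eq:edge}
P\{M_\mu(I)>x,\ M_e>x\}\le\lambda(x)\,o(1+J)+\text{negligible}.
\end{equation}

For $c<N$, (\ref{eq:tc}) gives $e^{-|t_c|}\le\sqrt{N/\nu}$. Chebyshev's inequality gives $\|\Gamma_c^0-S_c/\sqrt c\|\le n^{-1/4}$ for all $c<N$, except with probability $O(N^2n^{-1/2})$. The other end is symmetric. So Steps 6 and 7 yield $|M_e^*-M_e|\le C\nu^{-1/14}$ outside an event of negligible probability.

In terms of the order statistics of $U_1,\ldots,U_c$,
$$
\frac{\|S_c\|^2}{\pi^2c}=\frac1{12c}+\sum_{i=1}^c\left(U_{(i)}-\frac{2i-1}{2c}\right)^2 .
$$
As a function of $U_1$ this is a monic quadratic on each of $c$ intervals. It therefore falls in a given interval of length $\epsilon$ with probability at most $2c\sqrt\epsilon$. Hence $P(|M_e-x|\le C\nu^{-1/14})\le CN^2\sqrt x\,\nu^{-1/28}$, which is negligible. This proves the first claim.

Fact F2 on dyadic blocks gives $P(M_e>r/2)\le C(\log N)e^{-\kappa r^2}$, which is the second claim.

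For the third, delete from $\Gamma_c^0$ the fewer than $2N$ terms on which $M_e$ depends. If $|t_c|\le R$ this changes $\Gamma_c^0$ by at most $CNe^R/\sqrt\nu$, by (\ref{eq:tc}). By Step 8, $M_\mu(I)$ is thus close to a variable independent of $M_e$. The left side of (\ref{eq:edge}) is then at most $T^{-\kappa}P\{M_\mu(I)>x-1/x\}$ plus a negligible term. Now apply (\ref{eq:single}) and $\int_Ig\le2R+J$.

\subsection*{Proof of Theorem~\ref{thm:gumbel}}

It suffices to show that $P\{\pi\sqrt{W_{\max}}\le x(y)\}\to e^{-y}$ for fixed $y>0$. Changing $x(y)$ by $o(1/r)$ changes $y$ by $o(1)$, so errors of that size may be ignored. By passing to subsequences we may assume that the inequality in B2 holds for all $n$ or for none. The null is the case $F=G$, $c_0=\lfloor n/2\rfloor$.

Suppose B2 holds. By Steps 8 and 9 we may replace $\pi\sqrt{W_{\max}}$ by $M_\mu(\mathcal T)$. By Step 2 the chance of an exceedance in $[-L,L]$ is at most $T^{-1+o(1)}$. Also $|M_\mu(\mathcal T_0)-M_0(\mathcal T_0)|\le Ke^{-L}$. So Step 4 gives
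\begin{equation}\label{eq:gum}
P\{M_\mu(\mathcal T)\le x(y)\}\to e^{-y}.
\end{equation}

Suppose B2 fails. By symmetry we may take $c_0\le2\exp(\ell^3)$. Put $N'=\lceil\exp(3\ell^3)\rceil$. Step 6 still applies. By F2, applied to the $\eta_i$ on $O(\ell^3)$ dyadic blocks, $\|\Gamma_c\|\le r/2$ for all $c$ with $\min(c,d)<N'$, with probability tending to 1.

For the remaining $c$, the mean $e^{-|t_c|}\mu$ is negligible by (\ref{eq:tc}). The terms $\zeta_i$ with $i\le c_0$ contribute at most $Cc_0/\sqrt{N'}$ to $\Gamma_c-\Gamma_c^0$. For $i>c_0$ we have $\E\|\zeta_i\|^2\le\pi^2c_0/n$, so the argument of Step 7 shows that $\max\|\Gamma_c-\Gamma_c^0\|$ over these $c$ is close to 0. The first claim of Step 8, and Step 4 with $A=[t_{N'},t_{n-N'}]$, finish the proof.

\subsection*{Proof of Theorem~\ref{thm:power}}

Put $x=\pi\sqrt{w_n}$. By Theorem~\ref{thm:gumbel}, $T\lambda(x)\to a$ and $x-r\to0$. Let $A_\mu$, $B_\mu$ and $D_\mu$ be the events that $\|Z\|$ exceeds $x$ somewhere in $[-R,R]$, in $\{R<|t|\le L\}$ and in $\mathcal T_0$, respectively. Let $A_0$, $B_0$, $D_0$ be the same events for $Y$. Put $\mathcal E=\{M_e>x\}$.

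By Step 5 and (\ref{eq:gum}), $M_\mu(\mathcal T)$ has negligible probability of lying within a given negligible distance of $x$. So Steps 8 and 9 give, up to negligible terms,
$$
\beta_n=P(A_\mu\cup B_\mu\cup D_\mu\cup\mathcal E),\qquad \alpha_n=P(A_0\cup B_0\cup D_0\cup\mathcal E).
$$
The second formula is the first with $F=G$ and the same $c_0$. The non-Gaussian event $\mathcal E$ is the same in both.

Apply Step 5 to $Y$ with $\epsilon=Ke^{-R}$ and with $\epsilon=Ke^{-L}$, bounding the logarithms by Steps 2 and 4. This gives
$$
P(B_\mu\triangle B_0)\le Ce^{-R}xL/T=o(1/T),\qquad P(D_\mu\triangle D_0)\le Ce^{-L}x=o(1/T).
$$
By (\ref{eq:double}) and (\ref{eq:edge}), $P\{A_\mu\cap(B_\mu\cup\mathcal E)\}=o\{(1+J)/T\}$. Applying F5 on both sides of $[-R,R]$ gives
\begin{equation}\label{eq:mix}
|P(A_\mu\cap D_0^c)-P(A_\mu)P(D_0^c)|\le3e^{R-L}.
\end{equation}
Therefore
$$
\beta_n=P(B_0\cup D_0\cup\mathcal E)+P(A_\mu)P(D_0^c)+o\{(1+J)/T\}.
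$$
The same holds for $\alpha_n$ with $A_0$ in place of $A_\mu$, and the first terms cancel on subtraction. Step 4 gives $P(D_0^c)\to e^{-a}=1-\alpha$. By (\ref{eq:single}),
$$
P(A_\mu)-P(A_0)=\lambda(x)\left\{\int_{-R}^R(g-1)+o(1+J)\right\}.
$$
Since $\int_{|t|>R}(g-1)=O(re^{-R})\to0$, this proves (\ref{eq:main}). The bounds on $J$ were noted after (\ref{eq:g}).

In part 1 we have
\begin{equation}\label{eq:laplace}
g\left(\frac{z}{r|\theta_1|}\right)\Big/g(0)\to e^{-|z|}.
\end{equation}
When $z/(r|\theta_1|)$ ranges over a fixed bounded interval the left side is at most $Ce^{-\kappa|z|}$. Also $\int_{|t|>1}(g-1)\le Cr\exp(r|\theta_1|/e)=o(g(0)/r)$. So $J\sim2g(0)/(r|\theta_1|)$, which gives the stated formula. In part 2 we have $\log g(t)=\{Q/2+o(1)\}e^{-2|t|}$ uniformly in $t$. Expand the exponential and use $\int e^{-2j|t|}\,dt=1/j$.

\subsection*{Proof of Theorem~\ref{thm:chat} and Corollary~\ref{cor}}

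By (\ref{eq:g}) and monotonicity in $I$ we may assume $|I|\ge2/N$. Fix $\delta>0$ and put $j^*=\lceil\ell^2/\delta\rceil$, $x_0=\infty$ and $x_j=x(j\delta)$ for $1\le j\le j^*+1$. Consecutive levels differ by at least $\ell^{-3}$ for large $n$, which exceeds the errors in Step 8. Let
$$
E_j=\{x_j<M_0(\mathcal T_0)\le x_{j-1}\}.
$$
By Step 4, $P(E_j)\to e^{-(j-1)\delta}-e^{-j\delta}$ for each $j$. Up to negligible terms, $P(E_j)\le e^{-(j-1)\delta/2}$ and $E_1,\ldots,E_{j^*}$ have total probability 1. As in (\ref{eq:mix}), each $E_j$ is independent of events determined by $M_\mu(I)$, up to negligible error.

Discard the exceptional event of Step 8. On $E_j$, the event $t_{\hat c}\in I$ implies $M_\mu(I)>x_{j+1}$. So (\ref{eq:single}) gives
$$
P(t_{\hat c}\in I)\le\frac1T\left\{\int_Ig+o(1+J)\right\}\sum_{j=1}^{j^*}(j+1)\delta P(E_j)+\text{negligible}.
$$
By dominated convergence the sum tends to $\delta+\delta/(1-e^{-\delta})$.

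Conversely, fix $j_1$ and let $3\le j\le j_1$. On $E_j\cap\{M_\mu(I)>x_{j-2}\}$ we have $t_{\hat c}\in I$ unless $M_\mu([-L,L]\setminus I)$ or $M_e^*$ exceeds $x_{j-1}$. By (\ref{eq:double}) and Step 9 these exceptions have probability $o\{(1+J)/T\}$. Hence
$$
P(t_{\hat c}\in I)\ge\frac1T\left(\int_Ig\right)\sum_{j=3}^{j_1}(j-2)\delta P(E_j)-o\{(1+J)/T\}.
$$
As $n\to\infty$ and then $j_1\to\infty$, this sum tends to $\delta e^{-2\delta}/(1-e^{-\delta})$. Both limits tend to 1 as $\delta\to0$. Since $\int_Ig\le2b+J$, the theorem follows.

In part 1 of the corollary $J\to\infty$, and the integral of $g$ over any fixed bounded neighbourhood of 0 is asymptotic to $J$. The theorem and (\ref{eq:laplace}) show that $r|\theta_1|t_{\hat c}$ has the conditional limit density $e^{-|z|}/2$. Now use $dt_c/dc=n/(2cd)$. In part 2, $J$ is bounded and $g(t)\to\exp(Q_\infty e^{-2|t|}/2)$ uniformly. Change variables from $t_c$ to $s=c/n$.

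\subsection*{Proof of Theorem~\ref{thm:average}}

For $N\le c<n-N$ we have $t_{c+1}-t_c=\{1+O(1/N)\}n/(2cd)$. By F1, $P\{M_\mu(\mathcal T)>T\}$ is negligible. So Step 8 shows that $\pi^2\widetilde W_n$ is close to $\Omega_\mu=\int_{\mathcal T}\|Z(t)\|^2dt$.

Diagonalize the covariance of $Y$ on $\mathcal T\times[0,1]$. Then $\Omega_\mu=\sum_j(\sqrt{\rho_j}\,\xi_j+m_j)^2$ with the $\xi_j$ iid standard normal and $0\le\rho_j\le\int e^{-|t|}dt=2$. Moreover $m^2\equiv\sum m_j^2\sim\Delta^2$, and
$$
\sigma^2\equiv{\rm Var}\,\Omega_0=2\sum_j\rho_j^2=2\sum_kk^{-4}\int_{\mathcal T}\int_{\mathcal T}e^{-2|t-s|}\,ds\,dt\sim\frac{\pi^4T}{45}.
$$
The characteristic functions of $\Omega_\mu$ and $\Omega_0$ satisfy
$$
f_\mu(v)=f_0(v)\exp\left(\sum_j\frac{ivm_j^2}{1-2iv\rho_j}\right),\qquad |f_0(v)|\le(1+16v^2)^{-\sigma^2/32},
$$
the inequality coming from concavity of the logarithm. The exponent has nonpositive real part and differs from $ivm^2$ by at most $4K^2v^2$. By Fourier inversion the distribution functions of $\Omega_\mu$ and $\Omega_0+m^2$ differ by at most $C\int|vf_0(v)|\,dv=O(1/T)$.

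Since $\max\rho_j/\sigma\to0$, the variable $(\Omega_0-\E\Omega_0)/\sigma$ is asymptotically standard normal. The bound on $f_0$ shows that its density converges uniformly to $\varphi$. The standardized critical point therefore tends to $z_\alpha$, and
$$
\tilde\beta_n-\tilde\alpha_n=\{\varphi(z_\alpha)+o(1)\}m^2/\sigma+O(1/T).
$$
This is part 1.

Part 2 is the usual second moment argument \citep{IS}, on a geometric grid of locations. For each $c_0=4^j\in[n^{1/3},n^{2/3}]$ let $G$ be uniform and let $F$ have density $1+\delta\sqrt{2/c_0}\cos(\pi y)$. Then $\Delta^2=\delta^2d_0/n$. The likelihood ratios $\Lambda_j$ with respect to the uniform null satisfy
$$
\E_0\Lambda_j\Lambda_k=(1+\delta^22^{-j-k})^{4^{\min(j,k)}}\le\exp(\delta^22^{-|j-k|}).
$$
The number of indices has order $T$, so their average $\bar\Lambda$ has variance at most $C/T$. For any test $\phi$ the average of the powers exceeds $\E_0\phi$ by $\E_0\{(\bar\Lambda-1)\phi\}\le\sqrt{C/T}$. This proves part 2.

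\end{document}
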